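\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{The Best Case of Collective Deconvolution:\\
Distinct Rows Can Beat Repeated Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the collective deconvolution model of Shah and Song, the $m$ rows of a matrix are increasing
bi-Lipschitz functions (links) of $n$ latent column features, and each entry is seen in additive noise
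with probability $p$. We determine how much the links can help in estimating the row distributions,
assuming $2\le m\le n$ and $mp\ge1$. We prove a lower bound under Gaussian noise that holds for every
system of links, and we construct links, depending on $(m,n,p)$, that nearly attain it. If $m\ge n^\delta$
for a fixed $\delta>0$ and the estimator knows the links, the bounds agree up to a constant factor.
For $p=1$ and $m=n^\alpha$, the exponent $2/3$ conjectured by Shah and Song is then attainable exactly
when $\alpha\ge2/9$, whereas identical rows need $\alpha\ge2/3$. If $\log\log n\ll\log m\ll\log n$, the
best squared $L^2$ risk is $\exp(-(2+o(1))\sqrt{\log n\log m})$, and on our example it is attained
without knowing the links or the noise law. For fixed $m$, $p=1$ and known Gaussian noise, the best
risk has order $(\log\log n/\log n)^{2m}$.
\end{abstract}

\tableofcontents

\section{Introduction}

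Deconvolution asks for the law of a random variable $X$ from samples of $X+N$. With Gaussian noise
$N$, the error decays only logarithmically in the sample size $n$. The standard remedy is to measure
each unit $m$ times, which brings the squared error to about $1/m$, up to logarithmic factors.

Shah and Song \cite{SS} introduced a matrix version of this experiment, called collective deconvolution.
The $m$ measurements of a unit may now have different means $\gamma_1(X),\dots,\gamma_m(X)$, provided
that all the links $\gamma_i$ are increasing and bi-Lipschitz. Each measurement is available with
probability $p$. For Gaussian noise, their bound on the squared error is of order $1/\log(np)$.
Motivated by statistical seriation, they conjecture the rate $(\log(np)/np)^{2/3}$, to be reached by
denoising the matrix and taking empirical distributions of its rows.

In that work, distinct rows are a relaxation of repeated measurements. We show that they can be much
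better than repeated measurements, and we determine by how much. A row can carry a ripple of frequency
$\omega$ and amplitude of order $1/\omega$ while remaining bi-Lipschitz. The ripple is far below the
noise level, but multiplying entries of a column adds the frequencies of their ripples. Products of $K$
entries reach about $m^K$ Fourier coefficients of the law of $X$, with variance about $m^{K^2}$. This
suggests a resolution of $\exp(-\sqrt{\log n\log m})$. Our lower bound shows that no links do better.

\subsection{Our Contribution}

Theorem \ref{thm:lower} is a lower bound under Gaussian noise that holds for \emph{every} system of links,
even one revealed to the estimator. It is therefore a local minimax bound around every instance of
the model of \cite{SS}. Theorem \ref{thm:known} gives links that nearly attain it when the links are known
and the noise law is not. The two bounds match up to constants when $n^\delta\le m\le n$ and $mp\ge1$.

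Theorem \ref{thm:blind} shows that the gain does not come from knowing the links. When
$\log\log n\ll\log m\ll\log n$, a convex program that knows neither the links nor the noise law attains the
optimal leading constant in the exponent on our example. Theorem \ref{thm:fixed} treats a fixed number of
fully observed rows with known Gaussian noise. Table \ref{tab} compares these results with repeated
measurements.

\begin{table}[h]
\centering
\caption{Squared $L^2$ risk for $p=1$ and Gaussian noise. The exponent $e(\alpha)$ is defined in
\eqref{eq:e}, and $e(\alpha)>\alpha$ for $0<\alpha<1$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Regime & Identical rows & Best links & Estimator knows\\
\midrule
$m$ fixed & $\gtrsim(\log n)^{-2}$ & $\asymp(\log\log n/\log n)^{2m}$ & noise law\\
$\log\log n\ll\log m\ll\log n$ & $\ge m^{-1-o(1)}$ & $e^{-(2+o(1))\sqrt{\log n\log m}}$ & neither\\
$m=\lceil n^\alpha\rceil$ & $\ge n^{-\alpha-o(1)}$ & $\asymp n^{-e(\alpha)}$ & links\\
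\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\subsubsection{Deconvolution and Repeated Measurements}
The classical rates are due to Fan \cite{Fan}. For bounded signals in Gaussian noise, the resolution
improves from $(\log n)^{-1/2}$ to $\log\log n/\log n$ \cite{Meister,RW,WY}. Replicates were used to handle
unknown noise in \cite{DHM}. The resolution $\log\log n/\log n$ is obtained with unknown noise in
\cite{GLL} for dependent coordinates and in \cite{CGL} for replicates.

With $m$ replicates, $\log n\le m\le n$, the minimax Wasserstein error is of order
$n^{-1/2}+(m\log n)^{-1/2}$; see \cite{VKVK} for binomial mixtures and \cite{Liu} for general
measurements of bounded variance. Related rates for vanishing noise appear in \cite{DM}. These are the
closest rate results that we know. In all of them, the squared error is at least $1/m$ up to logarithmic factors.

\subsubsection{Mixtures, Kernels and Algebraic Curves}
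It is known that geometry can help moment methods. Finite Gaussian mixtures with generic means become
easier in high dimension \cite{ABGRV}. The approximation rank of a kernel on a variety is governed by its
dimension and degree, and space-filling curves behave like full-dimensional sets \cite{AP}. Nodes on a curve of
higher degree can be interpolated with moments of lower order \cite{DB}. We quantify this effect for
nonparametric laws on curves whose coordinates are all monotone and bi-Lipschitz.

Reading a quantity from several periodic scales is the principle of the vernier, and is related to twisted
modulation \cite{Shannon}. Twisted modulation lengthens the signal curve. Our curves have the same length as
the diagonal, up to a constant.

\subsubsection{Borrowed Tools}
The lower bound combines the van Trees inequality \cite{VT,GL} with a multivariate form of Abel--Goncharov
interpolation \cite{Davis}. Projecting estimated moments onto the moments of probability measures is the
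denoised method of moments \cite{WY}. Multilinear statistics are a standard way to avoid knowing the noise law,
used for example in \cite{Liu}. The objective in Algorithm \ref{alg:blind} comes from minimum trace factor
analysis \cite{Shapiro}.

\section{Problem Setup}

\subsection{Model}
Fix $\sigma>0$, $0<\varepsilon\le1/2$, $0<l\le1/4$ and $L\ge3$. Positive constants $c,C,C_0,C_1$ depend only
on these four numbers unless stated otherwise, and $c,C$ may change between occurrences.

A \emph{link} is a function $[0,1]\to\R$ whose difference quotients lie in $[l,L]$. Let $\cF$ be the set of
distribution functions on $[0,1]$ with a density $f$ such that $\|f-1\|_\infty\le\varepsilon$. Given links
$\gamma=(\gamma_1,\dots,\gamma_m)$ and $F\in\cF$, draw $X_1,\dots,X_n$ independently from $F$ and set
\[
Z(i,j)=\gamma_i(X_j)+N(i,j).
\]
We observe a mask $M$ with independent Bernoulli$(p)$ entries, and the values $Z(i,j)$ for which $M(i,j)=1$.
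The arrays $X$, $M$ and $N$ are independent. The noise class $\cN$ consists of arrays with independent centered
entries of variance at most $\sigma^2$, identically distributed within each row. \emph{Gaussian noise} means that
every entry is normal with mean zero and variance $\sigma^2$.

This is the model of \cite{SS} conditioned on the row features $\theta_i$, with latent function
$g(\theta_i,u)=\gamma_i(F^{-1}(u))$. Conversely, given any latent function $g$ of that model, we may take
$\gamma_i=g(\theta_i,\cdot)$ for suitable $l,L$. Varying $F$ then produces a neighborhood of $g$ in which the slopes
change by factors $1+O(\varepsilon)$.

\subsection{Problem Statement}
Let $F_i$ be the distribution function of $\gamma_i(X_1)$. As in \cite{SS}, the risk of an estimator is
\[
\Risk=\E\max_{i\in[m]}\|\hat F_i-F_i\|_{L^2(\R)}^2 .
\]
Under Gaussian noise, and allowing the estimator to depend on $\gamma$, define
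\[
\cR(\gamma)=\inf_{\hat F_1,\dots,\hat F_m}\ \sup_{F\in\cF}\Risk,\qquad \cR^*=\inf_\gamma\cR(\gamma).
\]

\begin{question}\label{q1}
How does $\cR^*$ depend on $m$, $n$ and $p$?
\end{question}
\begin{question}\label{q2}
Can an estimator approach $\cR^*$ without being told the links or the noise law?
\end{question}

\section{Algorithm}\label{sec:alg}

\noindent\textbf{Notation.} Put $\lambda=mp$, $q=\lceil\sqrt\lambda\rceil$ and $v=4+\sigma^2$. Write
$c_k(F)=\int e^{\ii kx}dF(x)$, and use the same notation for measures. Let $Y(i,j)=M(i,j)Z(i,j)/p$. If
$|\gamma_i|\le2$ for all $i$, then given $X_j$ the variables $Y(1,j),\dots,Y(m,j)$ are independent, with means
$\gamma_i(X_j)$ and second moments at most $v/p$. Ties in all minimizations are broken measurably.

\subsection{Vernier Rows}
For an integer $\omega\ge1$ and $s\in\{0,1,2,3\}$, let
\begin{equation}\label{eq:vernier}
\gamma_{\omega,s}(x)=\sin x+\frac{\cos(\omega x-s\pi/2)}{4\omega},
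\qquad\text{so that}\qquad
2\omega\sum_{s=0}^3\ii^s\gamma_{\omega,s}(x)=e^{\ii\omega x}.
\end{equation}
On $[0,1]$ the slopes lie in $[\cos1-1/4,\,5/4]\subset[l,L]$, and $|\gamma_{\omega,s}|\le2$. Four rows with
links $\gamma_{\omega,0},\dots,\gamma_{\omega,3}$ form a \emph{quadruple} of frequency $\omega$. Replace the link
values in the sum in \eqref{eq:vernier} by the corresponding $Y(i,j)$, and average over $R$ disjoint quadruples.
We call the result $W$ a \emph{reading} of frequency $\omega$. It satisfies
\begin{equation}\label{eq:reading}
\E[W\mid X_j]=e^{\ii\omega X_j},\qquad \E[|W|^2\mid X_j]\le1+\frac{16v\omega^2}{pR}.
\end{equation}

\subsection{Scenario 1: Known Links and Unknown Noise}\label{sec:design}
The design has integer parameters $K\ge0$ and $1\le b_1\le b$, chosen in Appendix \ref{app:known}. Put
$T_0=q$, $T_r=qb_1b^{r-1}$ for $r\ge1$, and $T=T_K$. The rows are arranged in levels $0,\dots,K$.
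\begin{itemize}
\item Level $0$ has $\lfloor m/8\rfloor$ quadruples of frequency $1$.
\item Level $1$ has $\lfloor b/b_1\rfloor$ quadruples of frequency $aT_0$ for each $1\le a<b_1$.
\item Level $r\ge2$ has one quadruple of frequency $aT_{r-1}$ for each $1\le a<b$.
\end{itemize}
Any remaining rows have link $\gamma_{1,0}$. Each integer $1\le k<T$ has a unique expansion
$k=a_0+\sum_{r=1}^Ka_rT_{r-1}$ with $0\le a_0<q$ and $0\le a_r<T_r/T_{r-1}$.

\begin{algo}\label{alg:known}\leavevmode
\begin{enumerate}
\item For each $1\le k<T$ and each column, take $a_0$ readings from disjoint groups of
$\lfloor m/(8a_0)\rfloor$ quadruples of level $0$ (none if $a_0=0$). For each $r\ge1$ with $a_r\ne0$, take one reading
from all quadruples of level $r$ and frequency $a_rT_{r-1}$. Multiply these readings, and let $\hat c_k$ be the average of
the products over the columns.
\item Choose $\hat F\in\cF$ to minimize $\sum_{1\le k<T}|c_k(\hat F)-\hat c_k|^2/k^2$.
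\item Output the distribution functions $\hat F_i$ of $\gamma_i(X)$ for $X\sim\hat F$.
\end{enumerate}
\end{algo}

\subsection{Scenario 2: Unknown Links and Unknown Noise}
Let $\mu$ be the law of the vector $\gamma(X_1)$. Its multilinear moments can be estimated without knowing the noise
law. Among the laws that fit these moments, we select one with the least total second moment. The procedure uses
$p$, $\sigma$ and the bound $|\gamma_i|\le2$, and makes no reference to \eqref{eq:vernier}. Put
\[
\tau_k=\sqrt{\frac{(v/p)^k\,n}{3k\log n}},\qquad \eta_k=4\sqrt{\frac{3k(v/p)^k\log n}{n}}.
\]

\begin{algo}\label{alg:blind}\leavevmode
\begin{enumerate}
\item For each nonempty $S\subset[m]$, clip $\prod_{i\in S}Y(i,j)$ to $[-\tau_{|S|},\tau_{|S|}]$, and let $\bar Y_S$ be
the average of the clipped values over $j$.
\item Choose a probability measure $\hat\mu$ on $[-2,2]^m$ to minimize $\int\|y\|_2^2\,d\hat\mu$ subject to
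\[
\Big|\int\prod_{i\in S}y_i\,d\hat\mu-\bar Y_S\Big|\le\eta_{|S|}\qquad\text{for all nonempty }S.
\]
If there is no feasible measure, let $\hat\mu$ be the point mass at $0$.
\item Output the marginal distribution functions of $\hat\mu$.
\end{enumerate}
\end{algo}

\section{Main Results}\label{sec:main}

Throughout this section, $2\le m\le n$ and $\lambda=mp\ge1$.

\subsection{Definitions of Key Quantities}
For integers $K\ge1$, let
\[
\Gamma_K=\big(n\,\lambda^{K+1/2}\,m^{K(K-1)}\big)^{1/(K+1)},\qquad
\Gamma=\min\Big\{n,\ \min_{K\ge1}\Gamma_K\Big\},\qquad
\kappa=\bigg\lceil\sqrt{\frac{\log n}{\log m}}\bigg\rceil .
\]
Since $1\le\lambda\le m$ and $n\le m^{\kappa^2}$, we have $\Gamma_\kappa\le m^{2\kappa}$ and
$\Gamma_K\ge n^{1/(K+1)}m^{K-2}$. Hence $\min_K\Gamma_K$ is attained at some $K\le2\kappa+2$. Together with the
arithmetic--geometric mean inequality, these bounds give
\begin{equation}\label{eq:Gamma}
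\Gamma\le m^{2\kappa},\qquad \big|\log\Gamma-2\sqrt{\log n\log m}\big|\le3\log m .
\end{equation}

\subsection{Theorem Statements}

\begin{theorem}\label{thm:lower}
Every system of links $\gamma$ satisfies $\cR(\gamma)\ge c\,\kappa^{-4}\,\Gamma^{-1}$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. It bounds the Bayes risk under a prior on $F$ that does not depend on
$\gamma$. The bound therefore also holds when the links are random, as they are in \cite{SS}.

\begin{theorem}\label{thm:known}
There are links, depending on $(m,n,p)$, and an estimator that uses these links, such that for all $F\in\cF$ and
all noise in $\cN$,
\[
\Risk\le(C\kappa)^{4\kappa}\,\Gamma^{-1}.
\]
\end{theorem}

The proof is in Appendix \ref{app:known}. In the next theorem, the rows are independent and identically distributed,
and their features are hidden. Its proof is in Appendix \ref{app:blind}.

\begin{theorem}\label{thm:blind}
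Suppose also that $n\ge C$ and $m\ge(\log n)^3$. There is a distribution on links, depending on $(m,n)$, with the
following property. If $\gamma_1,\dots,\gamma_m$ are drawn from it independently, and independently of $(X,M,N)$, then
for all $F\in\cF$ and all noise in $\cN$, Algorithm \ref{alg:blind} satisfies
\[
\Risk\le C\,m^{32}\,(2\log n)^{4\kappa}\exp\big(-2\sqrt{\log n\log m}\big).
\]
\end{theorem}

\subsection{Implications}

\begin{corollary}[Answer to Question \ref{q1} for polynomially many rows]\label{cor:poly}
Fix $\delta>0$. If $m\ge n^\delta$, then $\cR^*\asymp\Gamma^{-1}$, with constants that also depend on $\delta$.
In particular, if $p=1$ and $m=\lceil n^\alpha\rceil$ for a fixed $\alpha\in(0,1]$, then
$\cR^*\asymp n^{-e(\alpha)}$, where
\begin{equation}\label{eq:e}
e(\alpha)=\min\Big\{1,\ \min_{K\ge1}\frac{1+\alpha(K^2+1/2)}{K+1}\Big\}.
\end{equation}
Moreover, $e(\alpha)\ge2/3$ if and only if $\alpha\ge2/9$, and $e(\alpha)=1$ if and only if $\alpha\ge2/3$.
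\end{corollary}

\begin{proof}
Here $\kappa\le\lceil\delta^{-1/2}\rceil$, so Theorems \ref{thm:lower} and \ref{thm:known} match. The inequality
$e(\alpha)\ge2/3$ means that $\alpha\ge(2K-1)/(3K^2+3/2)$ for all $K$. The largest right-hand side is $2/9$, at $K=1,2$.
Likewise, $e(\alpha)=1$ means that $\alpha\ge K/(K^2+1/2)$ for all $K$, and the largest right-hand side is $2/3$.
\end{proof}

The function $e$ has infinitely many linear pieces, with breaks at $2/3$ and at $1/(K^2+3K+1/2)$ for $K\ge1$.
The conjecture in \cite{SS} does not specify how large $m$ must be. For $p=1$ and $\alpha<2/9$, the conjectured rate
fails in a neighborhood of every instance. Sparse masks are also covered: if $m=n$ and $p=1/n$, a column has one
observed entry on average, yet $\cR^*\asymp n^{-1/2}$.

\begin{corollary}[Answer to Questions \ref{q1} and \ref{q2} for subpolynomially many rows]
If $\log m/\log\log n\to\infty$ and $\log m/\log n\to0$, then, uniformly in $p\in[1/m,1]$,
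\[
\cR^*=\exp\big(-(2+o(1))\sqrt{\log n\log m}\big).
\]
Algorithm \ref{alg:blind} attains this rate on the example of Theorem \ref{thm:blind}.
\end{corollary}

\begin{proof}
Both $\log m$ and $\kappa\log\log n$ are $o(\sqrt{\log n\log m})$. Combine \eqref{eq:Gamma} with the three theorems.
\end{proof}

\section{Further Results on Identical Rows and on Few Rows}

For comparison, we record a bound for repeated measurements in the present model. Bounds of this type are known in
neighboring models \cite{VKVK,DM,Liu}, and we do not optimize the logarithm.

\begin{proposition}\label{prop:rep}
If $n\ge2$, $mp\ge1$ and $\gamma_1=\dots=\gamma_m$, then $\cR(\gamma)\ge c/(mp\log^2n)$.
\end{proposition}

Thus no fixed number of identical rows gets below order $(\log n)^{-2}$. With suitable distinct rows, each additional row
multiplies the risk by the entire one-row rate.

\begin{theorem}\label{thm:fixed}
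Fix $m\ge1$ and let $p=1$. As $n\to\infty$,
\[
\cR^*\asymp\Big(\frac{\log\log n}{\log n}\Big)^{2m},
\]
with constants that also depend on $m$. The upper bound is attained, on links depending on $(m,n)$, by an estimator that
knows the Gaussian noise law and the bound $|\gamma_i|\le2$, but not the links.
\end{theorem}

Both statements are proved in Appendix \ref{app:fixed}. For $m=1$, Theorem \ref{thm:fixed} recovers the resolution of
\cite{Meister,RW}.

\section{Discussion}

\subsection{Summary and Interpretation of the Results}
Our lower bound limits the improvement available at every instance of collective deconvolution, and vernier rows show
that the limit is essentially reached. The upper bounds concern these constructed rows. They do not describe the worst
case, as Proposition \ref{prop:rep} makes clear.

Two limitations remain. Theorem \ref{thm:blind} loses a power of $m$, so for $m=n^\alpha$ we establish the exact exponent
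only with known links. Also, Algorithm \ref{alg:blind} is a linear program over measures with exponentially many
constraints, and we make no claim about its running time.

\subsection{Connection to Statistical Seriation}
The route proposed in \cite{SS} goes through recovery of the matrix, as in statistical seriation \cite{FMR}. Under Gaussian
noise, the laws of a column given $X_j=x$ and given $X_j=x+1/(2q)$ have Kullback--Leibler divergence at most
$L^2/(8\sigma^2)$, whatever the links. Individual columns therefore cannot be located more finely than order $(mp)^{-1/2}$.
Our examples resolve the \emph{distribution} on a much finer scale. Their advantage comes from products across rows, and
it does not require an accurate estimate of the matrix.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first reduce the lower bound to the approximation of a feature map along the curve $\gamma$. We then approximate
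this map on several scales at once.

\subsection{Support Lemma to Control the Fisher Information}
This subsection needs only $m\ge1$ and $\lambda\ge1$. Split $[0,1]$ into $q$ equal intervals, called \emph{blocks}. Let
$\bar\gamma_I$ be the average of $\gamma$ over the block $I$, and put
\[
w(x)=\frac qL\big(\gamma(x)-\bar\gamma_I\big)\in[-1,1]^m\quad(x\in I),\qquad
\chi=\frac{L^2}{\sigma^2q^2},\qquad \pi_S=p^{|S|}(1-p)^{m-|S|}.
\]
Note that $\chi\le\lambda\chi\le L^2/\sigma^2$. Define $\Phi:\mathbb C^m\to\ell^2$, with coordinates indexed by
$S\subset[m]$ and multi-indices $\beta\in\mathbb N_0^S$, by
\[
\Phi_{S,\beta}(w)=\big(\pi_S\,e^{\chi|S|/2}\chi^{|\beta|}/\beta!\big)^{1/2}w^\beta .
\]
Then
\begin{equation}\label{eq:Phi}
\|\Phi(w)\|^2=\prod_{i=1}^m\big(1-p+pe^{\chi/2+\chi|w_i|^2}\big).
\end{equation}
In particular, $\Phi$ is entire, and $\|\Phi(w)\|^2\le\exp(\lambda(e^{9\chi/2}-1))\le C$ when $\|w\|_\infty\le2$.

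\begin{lemma}\label{lem:reduce}
Let $T$ be a multiple of $q$. Let $\cV$ be a space of bounded measurable real functions on $[0,1]$, closed under
multiplication by indicators of blocks, with $\dim\cV\le T/4$. Suppose that
\[
\Phi(w(x))=\sum_k\phi_k(x)e_k+\Psi(x),
\]
where the sum is finite, $\phi_k\in\cV$, $e_k\in\ell^2$ and $\sup_x\|\Psi(x)\|\le\rho$. If $nq\rho^2\le T^2$, then
$\cR(\gamma)\ge c/T^2$.
\end{lemma}

\begin{proof}
Let $\psi_t$ equal $1$ on the left half of $[(t-1)/T,t/T]$, $-1$ on the right half, and $0$ elsewhere. Put
$h_u=\sum_{t=1}^Tu_t\psi_t$. For $\xi\in[-1,1]^T$, the density $f_\xi=1+\varepsilon h_\xi$ defines some $F_\xi\in\cF$.

A column is a pair $(S,z)$, where $S$ is the set of observed rows and $z\in\R^S$. Given $X=x$, its density is
$P_x(S,z)=\pi_S\prod_{i\in S}\varphi_\sigma(z_i-\gamma_i(x))$, where $\varphi_\sigma$ is the noise density. Sets with
$\pi_S=0$ are omitted. Let $J(\xi)$ be the Fisher information matrix of one column. Since $f_\xi\ge1/2$ and
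$2\varepsilon^2\le1$, the Cauchy--Schwarz inequality gives
\[
u^\top J(\xi)u\le\sum_I\sum_S\int\frac{\big(\int_Ih_u(x)P_x\,dx\big)^2}{\int_IP_x\,dx}\,dz .
\]
Let $\bar P_I$ be $P_x$ with $\gamma(x)$ replaced by $\bar\gamma_I$. Jensen's inequality and a Gaussian integral show that,
for $x,x'\in I$,
\[
q\int_IP_y\,dy\ge\exp\Big(q\int_I\log P_y\,dy\Big)\ge e^{-\chi|S|/2}\bar P_I,\qquad
\int\frac{P_xP_{x'}}{\bar P_I}\,dz=\pi_S\exp\Big(\chi\sum_{i\in S}w_i(x)w_i(x')\Big).
\]
Expanding the last exponential, we obtain
\begin{equation}\label{eq:J}
u^\top J(\xi)u\le q\sum_I\Big\|\int_Ih_u(x)\Phi(w(x))\,dx\Big\|^2 .
\end{equation}

The subspace $\{u:h_u\perp\cV\}$ has dimension at least $3T/4$. On it, the right side of \eqref{eq:J} equals
$B(u)=q\sum_I\|\int_Ih_u\Psi\|^2$. Each $\psi_t$ is supported in one block, so the diagonal entries of the nonnegative
quadratic form $B$ are at most $q\rho^2/T^2\le1/n$. Its trace is at most $T/n$, so at most $T/4$ of its eigenvalues exceed $4/n$.
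Consequently $n\,u^\top J(\xi)u\le4\|u\|_2^2$ on a subspace of dimension at least $T/2$ that does not depend on $\xi$.
By the min--max principle, $n\E J(\xi)$ has at least $T/2$ eigenvalues not exceeding $4$. Under the prior of Lemma
\ref{lem:vt}, every estimator thus satisfies
\[
\E\|\hat\xi-\xi\|_2^2\ge\frac{T}{2(4+\pi^2)} .
\]

Given $\hat F_1$, put $\hat F=\hat F_1\circ\gamma_1$ on $[0,1]$. Then
$\|\hat F_1-F_1\|^2_{L^2(\R)}\ge l\|\hat F-F_\xi\|^2_{L^2[0,1]}$. The primitives of the $\psi_t$ are orthogonal and have squared
norm $1/(12T^3)$. Projecting $\hat F(x)-x$ onto their span yields $\hat\xi$ with
$\|\hat F-F_\xi\|^2\ge\varepsilon^2\|\hat\xi-\xi\|_2^2/(12T^3)$. The lemma follows.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:lower}}

Consider the densities $1$ and $1+\varepsilon n^{-1/2}\operatorname{sign}(1/2-x)$. Their chi-square divergence is
$\varepsilon^2/n$, and their distribution functions are at squared distance $\varepsilon^2/(12n)$. Le Cam's two-point bound gives
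$\cR(\gamma)\ge c/n$, even if the $X_j$ are observed. Since $\min_K\Gamma_K$ is attained at some $K\le2\kappa+2$, it
remains to prove that $\cR(\gamma)\ge c/(K^4\Gamma_K)$ for every $K\ge1$.

\paragraph{The partitions.}
We have $\Gamma_K\ge\lambda$ because $n\ge\lambda$, and $q\le2\sqrt\lambda$. For a large constant $C_0$, we can therefore
choose a multiple $T$ of $q$ with
\[
C_0K^2\sqrt{\Gamma_K}\le T\le2C_0K^2\sqrt{\Gamma_K}.
\]
Put $\delta_r=16Km^rq/T$, and let $K'$ be the number of $r\in\{0,\dots,K-1\}$ with $\delta_r\le1$. For $r<K'$, let
$\mathcal P_r$ split each block into $2^{s_r}$ equal cells, where $1/\delta_r\le2^{s_r}<2/\delta_r$. Then $\mathcal P_r$ refines
$\mathcal P_{r+1}$ and has at most $T/(8Km^r)$ cells. The image under $w$ of each of its cells has $\ell^\infty$ diameter at
most $\delta_r$.

Let $\cV_r$ consist of the functions that are polynomials of degree at most $r$ in $w(x)$ on each cell of $\mathcal P_r$, and
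put $\cV=\sum_{r<K'}\cV_r$. For $m\ge2$, the number of monomials of degree at most $r$ is
$\prod_{s=1}^r(1+m/s)\le2m^r$. Hence $\dim\cV\le T/4$.

\paragraph{The approximation.}
We measure derivatives in the multilinear operator norm induced by $\|\cdot\|_\infty$. For unit vectors $y_1,\dots,y_k$, apply
Cauchy's estimate to $\Phi(w+\sum_jt_jy_j)$ on the polydisc $|t_j|\le1/k$. This gives $\|D^k\Phi(w)\|\le Ck^k$ on $[-1,1]^m$,
with $0^0=1$.

Fix $x$. For $r<K'$, let $I_r$ be the cell of $\mathcal P_r$ containing $x$, let $w^{(r)}$ be the value of $w$ at its
midpoint, and let $B_r$ be the convex hull of $w(I_r)$. Put $B_{K'}=[-1,1]^m$, so that $B_0\subset\dots\subset B_{K'}$.
Starting with $\Psi_{K'}=\Phi$, define for $r=K'-1,\dots,0$
\[
\Psi_r(y)=\Psi_{r+1}(y)-\frac1{r!}D^r\Psi_{r+1}(w^{(r)})\big[y-w^{(r)},\dots,y-w^{(r)}\big].
\]
The polynomial subtracted at step $r$ has degree at most $r$. It depends on $x$ only through $I_r$, because $I_r$ determines
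the coarser cells. Thus $\Psi(x)=\Psi_0(w(x))$ gives a decomposition of the form required by Lemma \ref{lem:reduce}.

Since $D^r\Psi_r(y)=D^r\Psi_{r+1}(y)-D^r\Psi_{r+1}(w^{(r)})$, the mean value inequality yields
\[
\sup_{B_r}\|D^r\Psi_r\|\le\delta_r\sup_{B_{r+1}}\|D^{r+1}\Psi_{r+1}\|.
\]
Iterating, and using $\delta_r>1$ for $K'\le r<K$, we may take
\[
\rho=CK^K\prod_{r=0}^{K-1}\delta_r=C\Big(\frac{16K^2q}{T}\Big)^Km^{K(K-1)/2}.
\]
Finally,
\[
\frac{nq\rho^2}{T^2}\le\frac{2C^2(32K^2)^{2K}\,\Gamma_K^{K+1}}{T^{2K+2}}\le1
\]
if $C_0\ge\max\{32,2C\}$. Lemma \ref{lem:reduce} gives $\cR(\gamma)\ge c/(K^4\Gamma_K)$. \qed

\section{Proof of Theorem \ref{thm:known}}\label{app:known}

\subsection{Support Lemma to Control the Bias}
\begin{lemma}\label{lem:bias}
If $\E|\hat c_k-c_k(F)|^2\le V_k/n$ for $1\le k<T$, then Algorithm \ref{alg:known} satisfies
\[
\Risk\le C\Big(T^{-2}+\frac1n\sum_{1\le k<T}\frac{V_k}{k^2}\Big).
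\]
\end{lemma}

\begin{proof}
The function $G=\hat F-F$ vanishes outside $(0,1)$. By Cauchy--Schwarz, its projection onto the constants in $L^2[0,2\pi]$ has
squared norm at most $\|G\|^2/(2\pi)$. Parseval's identity and integration by parts therefore give
\[
\|G\|^2\le C\sum_{k\ge1}|c_k(\hat F)-c_k(F)|^2/k^2 .
\]
The terms with $k\ge T$ contribute at most $C/T^2$, because both densities are bounded. By the choice of $\hat F$, the other
terms sum to at most $4\sum_{k<T}|\hat c_k-c_k(F)|^2/k^2$. Lastly, $\|\hat F_i-F_i\|^2\le L\|G\|^2$ for every $i$.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:known}}

If $m<(32\kappa)^2$, then $\Gamma\le(32\kappa)^{4\kappa}$ by \eqref{eq:Gamma}. In that case any links and any fixed
$\hat F\in\cF$ suffice, since the loss is at most $L$. Assume now that $m\ge(32\kappa)^2$, and set
\[
b=\Big\lfloor\frac m{16\kappa}\Big\rfloor\ge\frac m{32\kappa}\ge\sqrt m,\qquad
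T_*=\frac{\sqrt\Gamma}{(C_1\kappa)^\kappa},
\]
where $C_1>1$ is a large constant. If $T_*<q$, take $K=0$ and $T=q$. Otherwise, choose $K\ge1$ with
$qb^{K-1}\le T_*<qb^K$, and let $b_1=\lfloor T_*/(qb^{K-1})\rfloor$. In this case $T_*/2\le T\le T_*$.
Since $T_*<m^\kappa\le b^{2\kappa}$, we have $K\le2\kappa$. The design of Section \ref{sec:design} thus uses at most
$m/2+4Kb\le m$ rows.

The readings in each product use disjoint rows, so they are independent given $X_j$. Hence $\hat c_k$ is unbiased, and we may
take for $V_k$ the product of the second moment bounds in \eqref{eq:reading}. We bound these by level.
\begin{itemize}
\item At level $0$ we have $a_0\le\sqrt\lambda\le m/8$. Each group has at least $m/(16a_0)$ quadruples, so the total factor is at
most $(1+256va_0/\lambda)^{a_0}\le e^{256v}$.
\item At level $1$, a reading of frequency $\omega\ge q$ contributes at most $C\omega^2b_1/(pb)$, because $\omega^2\ge\lambda\ge pb$.
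\item At a higher level, a reading of frequency $\omega$ contributes at most $C\omega^2/p$.
\end{itemize}
In particular, $\sum_{k<q}V_k/k^2\le C$.

Now let $q\le k<T$, and let $s\ge1$ be the position of its highest nonzero digit. The frequency used at level $s$ is at most
$k$. At each level $1\le r<s$ we use the bounds above with $\omega=T_r$. These are at least $1$, so they also cover zero digits.
It follows that
\[
\frac{V_k}{k^2}\le\frac{b_1}{b}\Big(\frac Cp\Big)^s\prod_{r=1}^{s-1}T_r^2
\le\frac{b_1}{b}\Big(\frac Cp\Big)^K\frac{T^{2K-2}}{b^{K(K-1)}} .
\]
Since $b_1/b=T/(qb^K)$ and $b\ge m/(32\kappa)$,
\[
\frac1n\sum_{q\le k<T}\frac{V_k}{k^2}
\le\frac{C^KT^{2K}}{nq(pb)^Kb^{K(K-1)}}
\le\frac{C^K(32\kappa)^{K^2}}{T^2}\Big(\frac{T^2}{\Gamma_K}\Big)^{K+1}\le\frac1{T^2}.
\]
The last step uses $K\le2\kappa$, $T^2\le\Gamma_K/(C_1\kappa)^{2\kappa}$ and $C_1\ge32C$. For both $K=0$ and $K\ge1$,
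Lemma \ref{lem:bias} now gives $\Risk\le C(T_*^{-2}+n^{-1})\le C(C_1\kappa)^{2\kappa}/\Gamma$. \qed

\section{Proof of Theorem \ref{thm:blind}}\label{app:blind}

The curve traced by the vernier rows is cut out by quadratic equations. We show that the minimization forces $\hat\mu$ to
satisfy these equations approximately, although the algorithm does not know them. For a polynomial $P$, let $\|P\|_1$ be the
sum of the moduli of its coefficients.

\subsection{Helper Lemma}
\begin{lemma}\label{lem:marg}
Let $\gamma$ be links with values in $[-2,2]$, and let $X\sim F\in\cF$. Let $\hat\mu$ be a probability measure on $[-2,2]^m$,
and let $\nu$ be the law under $\hat\mu$ of a real measurable function $x(y)$. Suppose that
$|\nu(J)-\mathbb P(X\in J)|\le\epsilon$ for all intervals $J\subset[0,1]$, and that
\[
\hat\mu\big\{y:\ x(y)\in[0,1],\ \|y-\gamma(x(y))\|_\infty>\epsilon\big\}\le\epsilon .
\]
Then the marginals of $\hat\mu$ satisfy $\max_i\|\hat F_i-F_i\|_{L^2}^2\le C\epsilon^2$.
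\end{lemma}

\begin{proof}
We have $\nu([0,1])\ge1-\epsilon$, and the sublevel sets of $\gamma_i$ are intervals. Hence
$F_i(z-\epsilon)-3\epsilon\le\hat F_i(z)\le F_i(z+\epsilon)+3\epsilon$ for all $z$. The function $F_i$ is $2/l$-Lipschitz, and
$\hat F_i=F_i$ outside $[-2,2]$.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:blind}}

We use links of the form \eqref{eq:vernier}, so the loss is always at most $4$. If $\kappa\le16$, then
$\exp(2\sqrt{\log n\log m})\le m^{32}$ and there is nothing to prove. Otherwise, put
\[
K=\kappa-13\ge4,\qquad b=\lfloor m/\log^2n\rfloor,\qquad T=b^K,\qquad
\Omega=\{ab^r:1\le a<b,\ 0\le r<K\}.
\]
Then $m^{(K+12)^2}\le n$. Every $\omega\in\Omega\setminus\{1\}$ can be written as $\omega'+\omega''$ with
$\omega',\omega''\in\Omega$, and we fix one such decomposition. Each row receives the link $\gamma_{\omega,s}$ for a uniformly
random \emph{type} $(\omega,s)\in\Omega\times\{0,1,2,3\}$.

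\paragraph{Step 1: two events of high probability.}
Since $K\le\sqrt{\log n}$, there are at most $4m(\log n)^{-3/2}$ types. By the Chernoff bound, every type occurs at least four
times, except with probability $m\exp(-(\log n)^{3/2}/32)\le1/n$. Condition on links with this property.

For $|S|=k$, the product $\prod_{i\in S}Y(i,j)$ has mean $\int\prod_{i\in S}y_i\,d\mu$ and second moment at most $(v/p)^k$.
Clipping changes its mean by at most $(v/p)^k/\tau_k=\eta_k/4$. By Bernstein's inequality, $\bar Y_S$ is within $3\eta_k/4$ of its
mean, except with probability $2n^{-3k}$. There are at most $n^k$ sets of size $k$. Thus $\mu$ is feasible except with probability
$1/n$, and we work on this event. Since $\eta_k$ increases with $k$,
\begin{equation}\label{eq:match}
\Big|\int P\,d(\hat\mu-\mu)\Big|\le2\eta_k\|P\|_1\qquad\text{for every multilinear $P$ of degree at most $k$.}
\end{equation}

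\paragraph{Step 2: rows of the same type nearly agree.}
Let $S_t$ be the set of rows of type $t$, and define
\[
D(y)=\sum_t\frac1{|S_t|-1}\sum_{\substack{i,i'\in S_t\\ i<i'}}(y_i-y_{i'})^2=\|y\|_2^2-Q(y).
\]
Here $Q$ is a multilinear quadratic with $\|Q\|_1=m$. We have $D=0$ almost surely under $\mu$, and
$\int\|y\|_2^2\,d\hat\mu\le\int\|y\|_2^2\,d\mu$ by minimality. So \eqref{eq:match} gives $\int D\,d\hat\mu\le2m\eta_2$.
Let $\Delta(y)$ be the largest difference between two coordinates of the same type. Then $\Delta^2\le mD$, and
\begin{equation}\label{eq:Delta}
\int\Delta^2\,d\hat\mu\le2m^2\eta_2 .
\end{equation}

\paragraph{Step 3: the equations of the curve nearly hold.}
Number the rows of each type, and let $y_{\omega,s}$ be the coordinate of the first row of type $(\omega,s)$. Put
$W_\omega(y)=2\omega\sum_s\ii^sy_{\omega,s}$. By \eqref{eq:vernier}, the polynomials
\begin{equation}\label{eq:rel}
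|W_1|^2-1,\qquad W_\omega-W_{\omega'}W_{\omega''}\ \ (\omega\ne1),\qquad
y_{\omega,s}-\operatorname{Im}W_1-\frac{\operatorname{Re}(\ii^{-s}W_\omega)}{4\omega}
\end{equation}
vanish almost surely under $\mu$. There are $5|\Omega|\le m$ of them. Each has degree at most $2$ and coefficient norm at most $CT^2$.

Let $P$ be one of these polynomials. Form $P'$ by taking, in each monomial, the first variable from the first row of its type and
the second variable, if any, from the second row of its type. Form $P''$ in the same way from the third and fourth rows. Then
$P'\overline{P''}$ is multilinear of degree at most $4$, has coefficient norm at most $CT^4$, and vanishes almost surely under $\mu$.
On the cube, $|P-P'|$ and $|P-P''|$ are at most $CT^2\Delta$. From
$|P'|^2\le|P'-P''|^2+2\operatorname{Re}(P'\overline{P''})$ we get
\[
|P|^2\le CT^4\Delta^2+4\operatorname{Re}(P'\overline{P''}).
\]
By \eqref{eq:match} and \eqref{eq:Delta}, $\int|P|^2d\hat\mu\le Cm^2T^4\eta_4$.

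Let $\delta=T^{-2}$, and let $G$ be the set on which $\Delta$ and the moduli of all the polynomials \eqref{eq:rel} are at most $\delta$.
Markov's inequality gives
\begin{equation}\label{eq:bad}
\hat\mu(G^c)\le Cm^3T^8\eta_4 .
\end{equation}

\paragraph{Step 4: points of $G$ lie near the curve.}
Let $x=x(y)=\arg W_1(y)\in[0,2\pi)$, with $\arg0=0$. On $G$ we have $|W_1-e^{\ii x}|\le\delta$. For complex numbers with
$|\zeta|=|\zeta'|=1$,
\[
1+|zz'-\zeta\zeta'|\le(1+|z-\zeta|)(1+|z'-\zeta'|).
\]
Induction on $\omega$, using the second family in \eqref{eq:rel}, gives
$1+|W_\omega-e^{\ii\omega x}|\le(1+\delta)^{2\omega-1}$ on $G$.

For $1\le k<T$ with base-$b$ digits $a_r$, put $P_k=\prod_{r:a_r\ne0}W_{a_rb^r}$. Since $2k\delta\le1$,
\begin{equation}\label{eq:Pk}
|P_k(y)-e^{\ii kx(y)}|\le(1+\delta)^{2k}-1\le4k\delta\qquad(y\in G).
\end{equation}
In particular $|W_\omega-e^{\ii\omega x}|\le4\omega\delta$. The third family in \eqref{eq:rel} and the bound $\Delta\le\delta$ then give
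$\|y-\gamma(x(y))\|_\infty\le4\delta$ on $G$, with $\gamma$ extended by the formula \eqref{eq:vernier}.

\paragraph{Step 5: the laws along the curve agree.}
The polynomial $P_k$ is multilinear of degree at most $K$, and $\int P_k\,d\mu=c_k(F)$. Both $\|P_k\|_1$ and the maximum of $|P_k|$ on the
cube are at most $H=16^Kb^{K(K+1)/2}$. Let $\nu$ be the law of $x(y)$ under $\hat\mu$. By \eqref{eq:match} and \eqref{eq:Pk},
\[
|c_k(\nu)-c_k(F)|\le4k\delta+2H\big(\hat\mu(G^c)+\eta_K\big).
\]
Now use \eqref{eq:bad}, $\eta_4\le\eta_K$, $b\le m$ and $1/p\le m$. For large $n$ we also have $16\sqrt v\le m$ and
$C\sqrt{K\log n}\le m$. Therefore
\[
T^2H\big(\hat\mu(G^c)+\eta_K\big)\le Cm^3T^{10}H\eta_K
\le\frac{m^{K^2/2+12K+4}}{\sqrt n}\le\frac{m^{(K+12)^2/2}}{\sqrt n}\le1 .
\]
Thus $\hat\mu(G^c)\le T^{-2}$ and $|c_k(\nu)-c_k(F)|\le6k/T^2$ for $1\le k<T$. By Lemma \ref{lem:et}, the hypotheses of Lemma
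\ref{lem:marg} hold with $\epsilon=C/T$.

Including the exceptional events of Step 1, we obtain $\Risk\le C/T^2+8/n\le C/T^2$. Finally, $b\ge m/(2\log^2n)$ gives
\[
T^{-2}\le(2\log n)^{4\kappa}m^{26-2\kappa}\le m^{26}(2\log n)^{4\kappa}\exp\big(-2\sqrt{\log n\log m}\big),
\]
which proves the theorem. \qed

\section{Proofs of Proposition \ref{prop:rep} and Theorem \ref{thm:fixed}}\label{app:fixed}

\subsection{The Lower Bounds}
Apply Lemma \ref{lem:reduce} with $\cV$ the space of functions that are polynomials of degree less than $k$ in $w(x)$ on each block.
Approximate $\Phi$ by its Taylor polynomial at $0$. Cauchy's estimate for $t\mapsto\Phi(tw)$ shows that, for any $R\ge2$, we may take
\[
\rho=2R^{-k}\sup_{\|w\|_\infty\le R}\|\Phi(w)\| .
\]

If the links are identical, all coordinates of $w(x)$ coincide, so $\dim\cV\le qk$. Take $R=2$, $k=\lceil C\log n\rceil$ and $T=4qk$.
Then $n\rho^2\le1$, and Proposition \ref{prop:rep} follows.

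If $p=1$, then \eqref{eq:Phi} gives $\|\Phi(w)\|\le Ce^{C\|w\|_\infty^2}$ for any links. Take $k=\lceil2\log n/\log\log n\rceil$ and
$R=\sqrt k$. Then $\rho^2\le Ce^{Ck}k^{-k}=n^{-2+o(1)}$. With $T=4q\binom{m+k}{m}$, which is of order $k^m$ for fixed $m$, we obtain the
lower bound in Theorem \ref{thm:fixed}.

\subsection{The Upper Bound in Theorem \ref{thm:fixed}}
Here constants may depend on $m$, and $n$ is large. Let $d=\lfloor c_0\log n/\log\log n\rfloor$, where $c_0\in(0,1)$ is chosen at the end.
The constants $C$ below do not depend on $c_0$. With $\theta=x+1\in[1,2]$, take
\[
\gamma_1(x)=-2\cos\theta,\qquad \gamma_{r+1}(x)=-2\cos\theta+\frac{\cos(d^r\theta)}{4d^r}\quad(1\le r<m).
\]
These links have slopes in $[1,3]$ and values in $[-2,2]$.

\paragraph{The estimator.}
For $|\beta|\le2md$, estimate $\int y^\beta d\mu$ by the column average of
$\prod_i\sigma^{\beta_i}\mathrm{He}_{\beta_i}(Z(i,j)/\sigma)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. For a normal variable $Z$
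with mean $y$ and variance $\sigma^2$, the variable $\sigma^k\mathrm{He}_k(Z/\sigma)$ has mean $y^k$ and second moment
$\sum_{t}\binom kt^2t!\,\sigma^{2t}y^{2k-2t}$. Our estimates are therefore unbiased, with variance at most $d^{Cd}/n$.

Choose a probability measure $\hat\mu$ on $[-2,2]^m$ whose moments minimize the largest deviation from these estimates, and output its
marginals. By Chebyshev's inequality, except with probability $d^{Cd}n^{-1/3}$,
\begin{equation}\label{eq:mom}
\Big|\int P\,d(\hat\mu-\mu)\Big|\le2n^{-1/3}\|P\|_1\qquad\text{whenever }\deg P\le2md .
\end{equation}

\paragraph{The support of $\hat\mu$.}
Put $u_0=-y_1/2\in[-1,1]$ and $u_r=4d^r(y_{r+1}-y_1)$ for $1\le r<m$. Under $\mu$ we have $u_r=\cos(d^r\theta)$. Let $\mathsf T_a$ be the
Chebyshev polynomial of degree $a$. The polynomials $u_r-\mathsf T_d(u_{r-1})$ vanish under $\mu$, and they have degree at most $d$ and
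coefficient norm at most $d^{Cd}$. Apply \eqref{eq:mom} to their squares. By Markov's inequality, they are all at most $n^{-1/9}$ in
modulus on a set $G$ with $\hat\mu(G^c)\le d^{Cd}n^{-1/9}$.

Let $\theta(y)=\arccos u_0$. The polynomials $\mathsf T_a$, $a\le d$, and their derivatives are bounded by $d^{Cd}$ on $[-16d^m,16d^m]$.
Induction on $r$ gives, for $y\in G$,
\begin{equation}\label{eq:near}
|u_r-\cos(d^r\theta(y))|\le d^{Cd}n^{-1/9},\qquad\text{hence}\qquad
\|y-\gamma(\theta(y)-1)\|_\infty\le d^{Cd}n^{-1/9},
\end{equation}
where $\gamma$ is extended by its formula.

\paragraph{The Fourier coefficients.}
For $1\le a<d$ and $0<k'<d^r$,
\[
\cos\big((ad^r+k')\theta\big)=2\cos(ad^r\theta)\cos(k'\theta)-\cos\big(((a-1)d^r+(d^r-k'))\theta\big).
\]
Iterate this identity in $a$, and then use induction on $r$. Every $\cos k\theta$ with $0\le k<d^m$ becomes a linear combination of products
$\prod_{r=0}^{m-1}\cos(a_rd^r\theta)$, $0\le a_r<d$, whose coefficients have total modulus at most $(2d)^m$. Replace each factor by
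$\mathsf T_{a_r}(u_r)$. The resulting polynomial $P_k(y)$ has degree at most $md$ and coefficient norm at most $d^{Cd}$, and it equals
$\cos k\theta$ under $\mu$. By \eqref{eq:mom}, \eqref{eq:near} and the bound on $\hat\mu(G^c)$,
\[
\Big|\int\cos(k\theta(y))\,d\hat\mu-\E\cos(k(X_1+1))\Big|\le d^{Cd}n^{-1/9}\qquad(0\le k<d^m).
\]

Since $d^{Cd}\le n^{Cc_0}$, we can choose $c_0$ so that every error term $d^{Cd}n^{-1/9}$ above is at most $n^{-1/10}$. Multiply $\theta(y)$ and
$X_1+1$ by independent uniform signs, and apply Lemma \ref{lem:et} with $T=d^m$ to the resulting symmetric laws on the circle. This verifies the
hypotheses of Lemma \ref{lem:marg} with $x(y)=\theta(y)-1$ and $\epsilon=Cd^{-m}$. The exceptional event has probability at most $n^{-1/10}$
and loss at most $4$. Hence $\Risk\le Cd^{-2m}$, as required. \qed

\section{Some Known Facts from Literature}

\begin{lemma}[van Trees inequality \cite{VT,GL}]\label{lem:vt}
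Let $P_\xi$, $\xi\in[-1,1]^T$, be probability densities that are affine in $\xi$ and satisfy $1/2\le P_\xi/P_0\le3/2$. Let $J(\xi)$ be their
Fisher information matrix. Draw $\xi$ from the density $\prod_t\cos^2(\pi\xi_t/2)$, whose information matrix is $\pi^2I$. Then every estimator
based on $n$ independent draws from $P_\xi$ satisfies
\[
\E\|\hat\xi-\xi\|_2^2\ge\operatorname{tr}\big[(n\E J(\xi)+\pi^2I)^{-1}\big].
\]
\end{lemma}

\begin{lemma}[Erd\H{o}s--Tur\'an inequality, in the form of \cite{NP}]\label{lem:et}
Let $\nu,\nu'$ be probability measures on $\R/2\pi\mathbb Z$, and suppose that $\nu'$ has a density bounded by $B$. There is an absolute
constant $C$ such that, for every integer $T\ge2$ and every arc $J$,
\[
|\nu(J)-\nu'(J)|\le C\Big(\frac BT+\sum_{k=1}^{T-1}\frac{|c_k(\nu)-c_k(\nu')|}{k}\Big).
\]
\end{lemma}

\end{document}
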